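\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title[Long-window 4D-Var without spurious critical points]{Long-window 4D-Var without spurious critical points: Lorenz and Navier--Stokes systems in the synchronizing regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a weak-constraint 4D-Var loss has exactly one stationary point, over paths of all amplitudes and on arbitrarily long windows, for a class of partially observed chaotic models with unknown parameters.
The loss uses continuous-time data and a background term, and it penalizes the model error weakly enough, with weights independent of the window.
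The class contains Lorenz 63 with its last two coordinates observed, and Lorenz 96 with hidden sites at least three apart; the data can be any bounded Lipschitz signal that excites the parameters.
It also contains the periodic 2D and 3D Navier--Stokes equations with unknown large-scale forcing, when the Reynolds number at the scale of the observations is small.

The loss need not be convex.
The proof uses a virial identity, which comes from the scaling symmetry of a quadratic nonlinearity and cancels all nonlinear terms exactly.
Under the same assumptions, preconditioned gradient descent from a blind guess finds the minimizer at a geometric rate independent of the window, and the minimizer recovers the hidden coordinates and the parameters up to the noise level and an initial transient.

\smallskip
\noindent\textbf{MSC2020 subject classification numbers.} 49K15, 65K10, 90C26, 35Q30, 86A22.

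\smallskip
\noindent\textbf{Keywords.} Data assimilation, 4D-Var, Local minima, Virial identity, Gradient descent.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

Ni \cite{Ni25} considers a 4D-Var problem with four difficulties: the model is chaotic, one loss covers a long window, some parameters are unknown, and some coordinates are hidden.
He adds noise to smooth the loss, computes gradients by the adjoint path-kernel method, and finds numerically that descent from a blind guess recovers the truth for Lorenz 63 and Lorenz 96.
This raises a basic question: can a long-window loss for a chaotic model be free of spurious local minima?
We show that it can, for these two models and for the Navier--Stokes equations, and that no added noise is needed once the weights are chosen properly.

Our models have the form
\begin{equation}\label{e:model}
F^\gamma(x)=-Ax+G^\gamma(x),\qquad G^\gamma(x)=f^\gamma+L^\gamma x+Q(x,x),\qquad x\cdot Q(x,x)=0 .
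\end{equation}
Here $A$ is symmetric positive definite and $Q$ is symmetric bilinear.
The vector $f^\gamma$ and the matrix $L^\gamma$ are affine in the parameter $\gamma$, which ranges over a compact convex set $\Gamma\subset\R^{n_\gamma}$; we allow $n_\gamma=0$.
Given a linear observation map $H$ and continuous data $\{y_t\}_{t\in[0,T]}$, the loss is
\begin{equation}\label{e:loss}
\Phi(x,\gamma)=\frac32|x_0-x^\circ_0|^2+\frac12\int_0^T\Big(\mu|Hx-y|^2+\xi\cdot S^{-1}\xi\Big)dt,
\qquad \xi:=\dot x-F^\gamma(x).
\end{equation}
The model-error covariance is $S:=A+R$.
The matrix $R\ge0$, of size $\mu$, and the blind guess $x^\circ$ are specified below.
After dividing by $\mu T$, this is the loss of \cite{Ni25} without noise, with two changes: the scalar weight $C$ becomes the matrix $(\mu S)^{-1}$, and there is a background term.

We call $(x,\gamma)$ \emph{stationary} if the derivative of $\Phi$ in $x$ vanishes and $\nabla_\gamma\Phi\cdot(\gamma'-\gamma)\ge0$ for all $\gamma'\in\Gamma$.
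Every local minimum is stationary.

We say that the model is of \emph{Lorenz type} if the state space is $\R^M$, $A$ is diagonal, $H$ selects some coordinates, and, with $P:=H^TH$ and $P':=I-P$,
\begin{itemize}
\item[(L1)] $P'\nabla G^\gamma(x)P'=0$ for all $x,\gamma$, so the hidden coordinates do not drive each other;
\item[(L2)] either $L^\gamma$ or $P'G^\gamma$ does not depend on $\gamma$.
\end{itemize}
In this case we set $R:=\mu P$ and $x^\circ:=H^Ty$, so the hidden coordinates of the blind guess are zero.
Let $\hat x^\gamma$ be the path whose observed coordinates equal the data, and whose hidden coordinates solve their own model equations starting from zero.
By (L1) and (L2), the matrix $\Psi_t:=\partial_\gamma[PF^\gamma(\hat x^\gamma_t)]$ does not depend on $\gamma$.
The data are \emph{$\iota$-exciting} if
\begin{equation}\label{e:excite}
\frac1T\int_0^T|\Psi_tg|^2dt\ge\iota|g|^2\qquad\text{for all } g\in\R^{n_\gamma}.
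\end{equation}
This condition is empty when the parameters are known.

\begin{theorem}[Lorenz-type systems]\label{t:lorenz}
Fix a model of Lorenz type and $Y,\iota>0$.
There is $\mu_0$ such that for each $\mu\ge\mu_0$ there are constants $K,c,\eta,m>0$ with the following properties.
Let $T\ge1$, and let $y$ be any Lipschitz, $\iota$-exciting signal with $|y|,|\dot y|\le Y$.
\begin{itemize}
\item[(a)] $\Phi$ has exactly one stationary point $(\bar x,\bar\gamma)$ in $H^1([0,T];\R^M)\times\Gamma$, and it is the global minimizer.
\item[(b)] The gradient iteration \eqref{e:alg}, with $m$ path steps per parameter step and learning rate $\eta$, started from $x^\circ$ and any $\gamma^{(0)}\in\Gamma$, satisfies
\[
\sup_t|x^{(n)}_t-\bar x_t|+|\gamma^{(n)}-\bar\gamma|\le K(1-c)^n .
\]
\item[(c)] For every $(x,\gamma)$,
\[
\frac1T\int_0^T|x-\bar x|^2dt+|\gamma-\bar\gamma|^2\le\frac KT\big(\Phi(x,\gamma)-\Phi(\bar x,\bar\gamma)\big).
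\]
\item[(d)] Projected gradient descent with Armijo backtracking converges to $(\bar x,\bar\gamma)$ from every initial guess.
\end{itemize}
\end{theorem}

None of the constants depends on $T$, and the data do not have to be close to an orbit of the model.
If $x^\dagger$ is an orbit with parameter $\gamma^\dagger\in\Gamma$, then (c) bounds the mean-square error of the whole path and of the parameter by a constant times
\[
\frac1T\int_0^T|y-Hx^\dagger|^2dt+\frac1T|x_0^\dagger-x_0^\circ|^2 .
\]
The theorem covers Lorenz 63 with hidden first coordinate and unknown Rayleigh number.
It also covers Lorenz 96 with unknown forcing, when hidden sites are at least three apart and some four consecutive sites are observed.
These are the two kinds of assimilation experiment in \cite{Ni25}.

Next, consider the Navier--Stokes equations with viscosity $\nu$ on $(\R/2\pi\mathbb Z)^d$, $d=2,3$, or any of their Fourier--Galerkin truncations.
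Write $v^k$ for Fourier coefficients, $|v|_1:=\sum_k|v^k|$, and $\|v\|_1:=\sum_k\sup_t|v^k_t|$.
We say that $H$ has \emph{resolution $h$} if it is bounded on $L^2$ and the Fourier blocks of $\Omega:=H^TH-I$ satisfy
\begin{equation}\label{e:res}
\sum_k\|\Omega_{kl}\|\le h^2|l|^2\qquad\text{for every wave vector } l.
\end{equation}
Examples are the modes $|k|\le1/h$, and local averages with a hat-function weight on a grid of spacing $h$.
Choose a wavenumber $N$ and set $\mu:=\nu N^2$, $R:=\mu I$, $x^\circ:=0$.
The forcing is $f^\gamma=f^0+\sum_{i\ge1}\gamma^if^i$, where $f^1,\dots,f^{n_\gamma}$ are orthonormal and supported on $|k|\le N$.

\begin{theorem}[Navier--Stokes equations]\label{t:ns}
There is an absolute constant $c_*>0$ such that the following holds.
Assume that $H$ has resolution $h$, that $T\ge1/\mu$, and that
\begin{equation}\label{e:reynolds}
hN\le c_*,\qquad U:=\|H^Ty\|_1+\mu^{-1}\max_{\gamma\in\Gamma}|f^\gamma|_1\le c_*\nu N .
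\end{equation}
Then \textup{(a)--(d)} hold for every Galerkin truncation, with constants depending only on $\nu$ and $N$.
For the untruncated equations, \textup{(a)--(c)} hold in the class of paths with $\|\Delta x\|_1+\|\dot x\|_1<\infty$, which contains all smooth paths.
\end{theorem}

Condition \eqref{e:reynolds} asks that $Uh/\nu$ be small.
The Reynolds number of the flow itself is unrestricted, and the competing paths can have any amplitude.

The main step is Theorem~\ref{t:cert}.
It gives a condition on \emph{one} critical path which excludes \emph{all} other critical paths.
It needs no bound on the other paths, along which the model may be arbitrarily unstable.

We point out the limits of these results.
The observations are continuous in time, and they are informative enough that nudging would synchronize the model with the truth.
We prove nothing for sparser observations, such as the one-in-five Lorenz 96 experiments in \cite{Ni26}, nor for the noisy loss of \cite{Ni25}.
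Our thresholds are not sharp, but some lower bound on $\mu$ is necessary, by Proposition~\ref{p:two}.

\subsection{Literature review}

\subsubsection{Critical points of 4D-Var}

For chaotic models, secondary minima of the strong-constraint loss are observed to multiply as the window grows \cite{PVT96}.
Weak-constraint formulations were proposed as a route to long windows \cite{FLK05,Tre06}.
Variational annealing \cite{Ye15} rests on the numerical observation that the landscape is simpler when the model error is weakly penalized.
Noise and population search are used against local minima in \cite{Ni25,Ni26}.

Most rigorous results concern the global minimizer, or are local.
Cox proved uniqueness of the minimizer for parabolic equations when the window is short or the prior is narrow, and gave examples with several critical points \cite{Cox15}; he also has a large-time result for Burgers' equation \cite{Cox12}.
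Br\"ocker \cite{Bro17,Bro18} studied existence and uniqueness of global minimizers for the weak-constraint problem.
His continuous-time theory includes the models \eqref{e:model}, and gives uniqueness where the value function is differentiable.
Breiten and Schr\"oder \cite{BS23} treat quadratic nonlinearities on a fixed window, for data close to a nominal orbit.
Paulin et al.\ \cite{PJCB19} prove convergence of Newton's method from a carefully constructed initial estimator, for accurate or frequent observations.

Lemoine and M\"unch \cite{LM21} showed that the critical points of a least-squares residual of the Navier--Stokes equations are solutions.
There the initial state is known and there are no data, so the linearized residual is onto.
The residual in \eqref{e:loss} is overdetermined, so that argument does not apply.
We know of no earlier theorem which excludes spurious critical points of 4D-Var for a chaotic model uniformly in the window.

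\subsubsection{Synchronization and scaling identities}

Our conditions on $H$ are of the kind used for nudging and filtering in \cite{HOT11,AOT14,LSSS16}, and the energy estimate in Lemma~\ref{l:growth} follows those works.
The recent papers \cite{ABH26,NW26} analyze losses for parameter estimation in which the path is produced by nudging, and \cite{NW26} obtains a Polyak--\L ojasiewicz inequality.
Only the parameters are optimized there, whereas here the whole path is free.

Testing an Euler--Lagrange equation against the generator of a scaling is the idea of Derrick and Pohozaev \cite{Der64,Poh65}.
Contraction arguments in absolutely summable Fourier norms are standard for Navier--Stokes; see \cite{LL11}.
The new ingredient is to apply the scaling of the inviscid dynamics to the forward-backward system of 4D-Var.
We combine it with the energy and an exponential weight in time, so that both boundary terms have the right sign and no constant depends on $T$.

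\subsection{Structure of the paper}

Section~\ref{s:prep} computes the gradient of the loss.
Section~\ref{s:virial} derives the virial identity and the uniqueness criterion.
Section~\ref{s:gd} studies gradient descent, first for a fixed parameter and then for an unknown one.
Sections~\ref{s:lorenz} and~\ref{s:ns} prove Theorems~\ref{t:lorenz} and~\ref{t:ns}.

\section{Notations and Preparations}\label{s:prep}

We work in finite dimensions, and explain in Section~\ref{s:full} why the proofs also apply to the untruncated Navier--Stokes equations.
Integrals are over $[0,T]$, and $\|\cdot\|_2$ is the $L^2$ norm in time.
For a symmetric $Z\ge0$, write $|v|_Z^2:=v\cdot Zv$.
For any matrix $B$, let $\|B\|_S$ be the operator norm of $S^{-1/2}BS^{-1/2}$, so that $|q\cdot Be|\le\|B\|_S|q|_S|e|_S$.
Let $s>0$ satisfy $S\ge sI$.
We write $\nabla Q(x):=2Q(x,\cdot)$, and drop $\gamma$ when it is fixed.

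Define
\[
\cD v:=S^{-1}(\dot v+Av),\qquad p(x):=S^{-1}\xi=\cD x-S^{-1}G(x).
\]
The derivative of the loss in the direction of a path $w$ is
\begin{equation}\label{e:dphi}
\delta\Phi=3(x_0-x_0^\circ)\cdot w_0+\int\mu H^T(Hx-y)\cdot w+p\cdot(\dot w-\nabla F(x)w)\,dt .
\end{equation}
A path is \emph{critical} if this vanishes for all $w$.
Equivalently, $x$ and the adjoint covector $p$ are $C^1$ and solve
\begin{equation}\label{e:EL}
\begin{aligned}
\dot x&=F(x)+Sp, & p_0&=3(x_0-x^\circ_0),\\
\dot p&=-\nabla F(x)^Tp+\mu H^T(Hx-y),\qquad & p_T&=0 .
\end{aligned}
\end{equation}

We take gradients in $x$ with respect to the fixed inner product
\[
\langle v,w\rangle:=3v_0\cdot w_0+\int v\cdot Rw+\cD v\cdot S\cD w\,dt ,
\]
which is equivalent to the $H^1$ product.
For paths $\alpha,\beta$, let $\cK(\alpha,\beta)$ be the path $v$ with
\[
\langle v,w\rangle=\int S\alpha\cdot\cD w+S\beta\cdot w\,dt\qquad\text{for all }w.
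\]
Write $x=x^\circ+v$ and subtract \eqref{e:dphi} from $\langle v,w\rangle$.
This shows that one gradient step of unit length is
\begin{equation}\label{e:step}
\begin{gathered}
x-\nabla_x\Phi=x^\circ+\cK(\alpha(x),\beta(x)),\qquad\text{where}\quad \alpha(x):=S^{-1}G(x)-\cD x^\circ=\cD v-p(x),\\
\beta(x):=S^{-1}\Big((R-\mu H^TH)v-\mu H^T(Hx^\circ-y)+\nabla G(x)^Tp(x)\Big).
\end{gathered}
\end{equation}

In both applications the state space splits into orthogonal blocks, coordinates or Fourier modes, on which $A$ and $R$ are scalars.
Let $\|v\|$ be a weighted maximum or a weighted sum of the numbers $\sup_t|v^i_t|$, where $i$ labels the blocks, and suprema are essential suprema.
The weights will be at least one.
Set
\[
\|v\|_*:=\|v\|+\|\cD v\| .
\]

\begin{lemma}[the preconditioner]\label{l:lin}
Let $v=\cK(\alpha,\beta)$.
On each block, $\sup|v^i|\le16m_i$ and $\sup|\cD v^i|\le32m_i$, where $m_i:=\sup|\alpha^i|+\sup|\beta^i|$.
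Hence $\|v\|_*\le50(\|\alpha\|+\|\beta\|)$ for every $T$.
\end{lemma}

\begin{proof}
Put $\pi:=\cD v-\alpha$.
Fix a block, let $a\in[0,1]$ be the value of $S^{-1}A$ on it, and rescale time by the value of $S$.
The definition of $\cK$ becomes
\[
\dot v=-av+\pi+\alpha,\qquad \dot\pi=a\pi+(1-a)v-\beta,\qquad \pi_0=3v_0,\quad \pi_T=0 .
\]
Let $\lambda:=\sqrt{a^2-a+1}\in[\sqrt3/2,1]$; note that $\lambda\ge a$.
Then $u:=\pi+(\lambda-a)v$ and $w:=(\lambda+a)v-\pi$ solve
\[
\dot u=\lambda u+(\lambda-a)\alpha-\beta,\qquad \dot w=-\lambda w+(\lambda+a)\alpha+\beta .
\]
The boundary conditions give $|u_T|\le|w_T|$ and $|w_0|=\frac{3-a-\lambda}{3-a+\lambda}|u_0|\le\frac35|u_0|$.
Integrating $u$ backward and $w$ forward,
\[
\sup|u|\le\sup|w|+3m_i,\qquad \sup|w|\le\tfrac35\sup|u|+3m_i .
\]
So $|u|\le15m_i$ and $|w|\le12m_i$.
The claim follows from $v=(u+w)/(2\lambda)$ and $\cD v=u-(\lambda-a)v+\alpha$.
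\end{proof}

Thus a gradient step consists of decoupled scalar equations, each solved in its stable direction.
No product of Jacobians appears, so there is no gradient explosion.

\section{Deriving the virial identity}\label{s:virial}

In this section $\gamma$ is fixed, and $A$ and $R$ need not commute.

\subsection{The identity}

If $e_t$ solves $\dot e=Q(e,e)$, then so does $\lambda e_{\lambda t}$.
Hence the perturbation $e+t\dot e$ is not amplified exponentially, however chaotic the orbit is.
This suggests testing the gradient in that direction.
To remove the growth in $T$, we use $\exp(\theta t)(e+\dot e/\theta)$ instead.
It is easiest to carry this out in Hamiltonian form.

Let $(\bar x,\bar p)$ solve \eqref{e:EL}.
Define a matrix $B_t$ and a symmetric matrix $W_t$ by
\[
B_t:=\nabla G(\bar x_t),\qquad e\cdot W_te:=\mu|He|^2-|e|_R^2-2\bar p_t\cdot Q(e,e).
\]
Let $(x,p)$ be any other solution, and put $e:=x-\bar x$, $q:=p-\bar p$.
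Since $F$ is quadratic, subtracting the two systems gives exactly
\begin{equation}\label{e:diff}
\begin{aligned}
\dot e&=(B-A)e+Q(e,e)+Sq, & q_0&=3e_0,\\
\dot q&=-(B-A+\nabla Q(e))^Tq+(R+W)e,\qquad & q_T&=0 .
\end{aligned}
\end{equation}
These are Hamilton's equations for
\[
\cH:=\tfrac12|q|_S^2+q\cdot\big((B-A)e+Q(e,e)\big)-\tfrac12e\cdot(R+W)e .
\]

\begin{lemma}[virial identity]\label{l:virial}
For $\theta>0$, let $V:=q\cdot e-\frac12|e|^2+\cH/\theta$.
Then
\begin{equation}\label{e:virial}
\begin{split}
\dot V+\theta V={}&\Big(\tfrac32|q|_A^2-2q\cdot Ae+|e|_A^2\Big)+\Big(\tfrac32|q|_R^2-q\cdot Re+\tfrac12|e|_R^2\Big)\\
&+\Big(q\cdot Be-e\cdot Be+\tfrac12e\cdot We\Big)+\theta\Big(q\cdot e-\tfrac12|e|^2\Big)+\frac1\theta\Big(q\cdot\dot Be-\tfrac12e\cdot\dot We\Big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla Q(e)e=2Q(e,e)$, equation \eqref{e:diff} gives
\[
\tfrac d{dt}(q\cdot e)=|q|_S^2-q\cdot Q(e,e)+e\cdot(R+W)e .
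\]
Adding $\cH$ cancels the cubic term:
\[
\tfrac d{dt}(q\cdot e)+\cH=\tfrac32|q|_S^2+q\cdot(B-A)e+\tfrac12e\cdot(R+W)e .
\]
Since $e\cdot Q(e,e)=0$, we have $\frac d{dt}\frac12|e|^2=e\cdot(B-A)e+e\cdot Sq$.
Along Hamilton's equations only the explicit time dependence changes $\cH$, so $\dot\cH=q\cdot\dot Be-\frac12e\cdot\dot We$.
Combine these three identities and use $S=A+R$.
\end{proof}

The right side of \eqref{e:virial} is a quadratic form in $(e,q)$, with coefficients that depend only on $(\bar x,\bar p)$.
This is why the size of $e$ will not matter.

\subsection{The uniqueness criterion}

\begin{theorem}[one critical path excludes all others]\label{t:cert}
Let $\delta:=1/200$.
Suppose that a critical path $\bar x$ satisfies
\begin{equation}\label{e:cert}
\|B_t\|_S,\ \|W_t\|_S\le\delta,\qquad \|\dot B_t\|_S,\ \|\dot W_t\|_S\le s\delta\qquad\text{for all }t\in[0,T].
\end{equation}
Then $\bar x$ is the only critical path.
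\end{theorem}

\begin{proof}
Take $\theta=s/12$ and let $Z:=|q|_S^2+|e|_S^2$.
The matrices
\[
\begin{pmatrix}3/2&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}3/2&-1/2\\-1/2&1/2\end{pmatrix}
\]
both exceed $\frac15I$.
So the first two brackets in \eqref{e:virial} sum to at least $Z/5$.
The other three terms are bounded in absolute value by $2\delta Z$, $Z/12$, and $12\delta Z$.
Therefore
\begin{equation}\label{e:mono}
\frac d{dt}\big(\exp(\theta t)V\big)\ge\frac1{25}\exp(\theta t)Z .
\end{equation}

At $t=T$ we have $q=\bar p=0$, so
\[
V_T=-\tfrac12|e_T|^2-\tfrac\mu{2\theta}|He_T|^2\le0 .
\]
At $t=0$ we have $q=3e$, so $q\cdot Q(e,e)=0$, and
\[
\cH_0=\tfrac32|e_0|_A^2+4|e_0|_R^2+3e_0\cdot B_0e_0-\tfrac12e_0\cdot W_0e_0\ge\big(\tfrac32-\tfrac72\delta\big)|e_0|_S^2\ge0 .
\]
Hence $V_0=\frac52|e_0|^2+\cH_0/\theta\ge0$.
Integrating \eqref{e:mono} gives $Z\equiv0$.
\end{proof}

\begin{lemma}[quadratic growth]\label{l:growth}
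Under \eqref{e:cert}, $\Phi(\bar x+e)-\Phi(\bar x)\ge\frac14\int|e|_S^2dt$ for every path $e$.
\end{lemma}

\begin{proof}
The model errors of the two paths differ by $r:=\dot e+Ae-Be-Q(e,e)$.
Expanding the squares and using that $\bar x$ is critical,
\[
2\big(\Phi(\bar x+e)-\Phi(\bar x)\big)=3|e_0|^2+\int e\cdot(R+W)e+|r|_{S^{-1}}^2\,dt .
\]
Now $|r|^2_{S^{-1}}\ge r\cdot e-\frac14|e|_S^2$, and $r\cdot e=\frac d{dt}\frac12|e|^2+|e|_A^2-e\cdot Be$.
So the right side is at least $(\frac34-2\delta)\int|e|_S^2dt$.
\end{proof}

\section{Optimization via gradient descent}\label{s:gd}

\subsection{Fixed parameter}

We now construct the critical path to which Theorem~\ref{t:cert} will be applied.
Let $\eps:=1/2000$.
Assume that, for some $\rho>0$ and all paths $v,w$,
\begin{itemize}
\item[(C1)] $\|p(x^\circ)\|+\|\mu S^{-1}H^T(Hx^\circ-y)\|\le\rho/200$;
\item[(C2)] the maps $S^{-1}\nabla G(x^\circ)$, $S^{-1}\nabla G(x^\circ)^T$, and $S^{-1}(R-\mu H^TH)$ have norm at most $\eps$ for $\|\cdot\|$;
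\item[(C3)] $\|S^{-1}\nabla Q(v)w\|$ and $\|S^{-1}\nabla Q(v)^Tw\|$ are at most $(\eps/\rho)\|v\|\|w\|$.
\end{itemize}

\begin{lemma}[gradient steps contract]\label{l:contract}
Under \textup{(C1)--(C3)}, the map $x\mapsto x-\nabla_x\Phi$ sends the ball $\mathcal B:=\{\|x-x^\circ\|_*\le\rho\}$ into itself, with Lipschitz constant at most $1/2$.
Its fixed point $\bar x$ is a critical path in the interior of $\mathcal B$, and $\|\bar p\|\le2\rho$.
\end{lemma}

\begin{proof}
On $\mathcal B$, the maps $S^{-1}\nabla G(x)$ and $S^{-1}\nabla G(x)^T$ have norm at most $2\eps$.
So, from $\|\cdot\|_*$ to $\|\cdot\|$, the map $\alpha$ is $2\eps$-Lipschitz and $p$ is $1$-Lipschitz.
In particular $\|p\|\le2\rho$ on $\mathcal B$.
The Lipschitz constant of $\beta$ is then at most $\eps+2\eps+(\eps/\rho)2\rho=5\eps$.
By \eqref{e:step} and Lemma~\ref{l:lin}, the gradient step has Lipschitz constant at most $350\eps<1/2$.

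At $x=x^\circ$ we have $\|\alpha\|+\|\beta\|\le(1+\eps)\rho/200$, so the center moves by less than $\rho/3$.
The contraction principle finishes the proof.
\end{proof}

\subsection{Unknown parameter}

Suppose that (C1)--(C3) hold for all $\gamma\in\Gamma$ with the same $\rho$, and denote the fixed points by $\bar x^\gamma$.
The gradient step is polynomial in $(x,\gamma)$, so $\bar x^\gamma$ is smooth in $\gamma$ by the implicit function theorem.
Define the reduced loss $j(\gamma):=\Phi(\bar x^\gamma,\gamma)$.

For $g\in\R^{n_\gamma}$, let $f_g$, $L_g$, and $e$ be the derivatives of $f^\gamma$, $L^\gamma$, and $\bar x^\gamma$ in the direction $g$.
Because $\bar x^\gamma$ is critical, $\nabla j=\nabla_\gamma\Phi$, and
\begin{equation}\label{e:hess}
\begin{gathered}
\nabla^2j(g,g)=3|e_0|^2+\int\mu|He|^2+|r|^2_{S^{-1}}-2\bar p\cdot\big(Q(e,e)+L_ge\big)\,dt,\\
\text{where}\quad r:=\dot e+Ae-Be-f_g-L_g\bar x .
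\end{gathered}
\end{equation}

Let $\Pi_\Gamma$ be the projection onto $\Gamma$.
The iteration in our theorems is
\begin{equation}\label{e:alg}
\begin{aligned}
x^{(n+1)}&:=\text{the result of $m$ steps } x\mapsto x-\nabla_x\Phi(x,\gamma^{(n)})\text{ from }x^{(n)},\\
\gamma^{(n+1)}&:=\Pi_\Gamma\Big(\gamma^{(n)}-\frac\eta T\nabla_\gamma\Phi(x^{(n+1)},\gamma^{(n)})\Big).
\end{aligned}
\end{equation}

\begin{proposition}[reduction to the parameter]\label{p:reduce}
Assume that, for all $\gamma\in\Gamma$, conditions \textup{(C1)--(C3)} hold, $\bar x^\gamma$ satisfies \eqref{e:cert}, and $\nabla^2j\ge c_0TI$ with $c_0>0$.
Assume also that the gradient step and $T^{-1}\nabla_\gamma\Phi$ are $K_1$-Lipschitz on $\mathcal B\times\Gamma$.
Then \textup{(a)--(c)} hold, with constants depending only on $\rho,s,c_0,K_1$, the diameter of $\Gamma$, and the bound for $\sup_t|v_t|/\|v\|$.
\end{proposition}

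\begin{proof}
Let $K$ denote constants with this dependence.
The contraction property gives $\|\bar x^\gamma-\bar x^{\gamma'}\|_*\le K|\gamma-\gamma'|$.
Hence $c_0TI\le\nabla^2j\le KTI$.

(a) If $(x,\gamma)$ is stationary, then $x=\bar x^\gamma$ by Theorem~\ref{t:cert}.
So $\gamma$ is stationary for the strongly convex function $j$ on $\Gamma$, and must be its minimizer $\bar\gamma$.
Conversely, $(\bar x,\bar\gamma)$ with $\bar x:=\bar x^{\bar\gamma}$ is stationary.
Its global minimality follows from (c).

(c) By Lemma~\ref{l:growth} and strong convexity,
\[
\Phi(x,\gamma)-j(\bar\gamma)\ge\frac s4\|x-\bar x^\gamma\|_2^2+\frac{c_0T}2|\gamma-\bar\gamma|^2 .
\]
Combine this with $\|\bar x^\gamma-\bar x\|_2^2\le KT|\gamma-\bar\gamma|^2$.

(b) Take $\eta$ so small that $\eta\nabla^2j\le TI$.
Then $\gamma\mapsto\Pi_\Gamma(\gamma-\eta T^{-1}\nabla j)$ fixes $\bar\gamma$ and is $(1-\eta c_0)$-Lipschitz.
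All iterates lie in $\mathcal B$.
Put $u_n:=\|x^{(n)}-\bar x^{\gamma^{(n)}}\|_*$ and $v_n:=|\gamma^{(n)}-\bar\gamma|$.
Lemma~\ref{l:contract} gives
\[
v_{n+1}\le(1-\eta c_0)v_n+K2^{-m}u_n,\qquad u_{n+1}\le2^{-m}u_n+K(v_n+v_{n+1}).
\]
For $m$ large, the quantity $v_n+\frac{\eta c_0}{4K}u_n$ therefore shrinks by the factor $1-\eta c_0/2$ at each iteration.
\end{proof}

\subsection{Arbitrary initial guess}

\begin{proposition}[global convergence]\label{p:global}
In finite dimensions, \textup{(a)} implies \textup{(d)}.
\end{proposition}

\begin{proof}
On a sublevel set of $\Phi$, the state $x_0$ is bounded, and $\xi$ is bounded in $L^2$.
The identity $x\cdot Q(x,x)=0$ and Gronwall's inequality bound $\sup_t|x_t|$.
So sublevel sets are bounded in $H^1\times\Gamma$.

The gradient is Lipschitz on bounded sets.
Hence backtracking from a fixed trial step along the projection arc \cite{Ber76} accepts step sizes that are bounded below, and each step lowers $\Phi$ by at least a fixed multiple of the squared increment.
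So the increments, and with them $\nabla_x\Phi$, tend to zero.

Any subsequence of the iterates has a further subsequence along which $\gamma$ and the step size converge, and $x$ converges uniformly and weakly in $H^1$.
In \eqref{e:step}, $\alpha$ then converges in $L^2$, and $\beta$ converges weakly in $L^2$.
The map $\cK(0,\cdot):L^2\to H^1$ is compact, because the embedding $H^1\subset L^2$ is.
So $x$ converges strongly in $H^1$.
The limit is stationary, and equals $(\bar x,\bar\gamma)$ by (a).
\end{proof}

\section{Application to Lorenz systems}\label{s:lorenz}

\subsection{Proof of Theorem~\ref{t:lorenz}}

Here $K$ denotes constants that depend on the model, $Y$, and $\iota$, but not on $\mu\ge1$, $T$, $y$, or $\gamma$.
By (L1), $P'\nabla Q(x)P'=0$ for all $x$.
For a hidden vector $z$ and any $x$, polarizing $x\cdot Q(x,x)=0$ gives $x\cdot Q(z,z)=-2z\cdot Q(x,z)=0$.
Hence
\begin{equation}\label{e:qzz}
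Q(z,z)=0\qquad\text{whenever } Pz=0 .
\end{equation}

\subsubsection{The critical path}
Let $\|v\|$ be the maximum of $\sqrt\mu\sup_t|v_t^i|$ over observed $i$ and of $\sup_t|v_t^i|$ over hidden $i$.
We have $Hx^\circ=y$, $R=\mu H^TH$, and $\|p(x^\circ)\|\le K$.
So (C1) holds with some $\rho$ independent of $\mu$.

Suppose that a matrix $\Lambda$ has entries bounded by $b$ and $P'\Lambda P'=0$.
Then $S^{-1}\Lambda$ and $S^{-1}\Lambda^T$ have norm at most $Kb\mu^{-1/2}$ for $\|\cdot\|$, and
\begin{equation}\label{e:block}
\|\Lambda\|_S\le Kb\mu^{-1/2}.
\end{equation}
Taking $\Lambda=\nabla G(x^\circ)$ and $\Lambda=\nabla Q(v)$ proves (C2) and (C3) for large $\mu$.
Lemma~\ref{l:contract} gives a critical path with $|\bar x|+|\bar p|\le K$.

\subsubsection{The uniqueness criterion}
By \eqref{e:step}, the observed coordinates of $\alpha(\bar x)$ and $\beta(\bar x)$ are at most $K/\mu$.
The blockwise bound in Lemma~\ref{l:lin} then gives $|P(\bar x-x^\circ)|+|P\bar p|\le K/\mu$.
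By (L1), the hidden part of the adjoint solves
\[
P'\dot{\bar p}=AP'\bar p-P'B^TP\bar p,\qquad P'\bar p_T=0,
\]
so it is also at most $K/\mu$.
Next, $P'\bar x$ solves the same stable linear equation as $P'\hat x$, up to errors of size $K/\mu$ in the forcing and in the initial value $P'\bar p_0/3$.
Altogether,
\begin{equation}\label{e:close}
|\bar p|+|\bar x-\hat x|\le K/\mu .
\end{equation}
Now \eqref{e:EL} gives $|\dot{\bar x}|+|\dot{\bar p}|\le K$.
So $B,\dot B,W,\dot W$ have bounded entries, and their hidden-hidden blocks vanish by (L1) and \eqref{e:qzz}.
With $s:=\min_iA_{ii}$, the bound \eqref{e:block} proves \eqref{e:cert} for large $\mu$.

\subsubsection{Convexity of the reduced loss}
Use the notation of \eqref{e:hess}, and set $a:=Pe$, $z:=P'e$,
\[
E^2:=3|e_0|^2+\int\mu|a|^2+|r|^2_{S^{-1}}\,dt,\qquad b:=\sqrt T|g| .
\]
Then $|e_0|\le E$, $\|a\|_2\le\mu^{-1/2}E$, $\|P'r\|_2\le KE$, and $\|Pr\|_2\le K\mu^{1/2}E$.

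Let $\zeta$ be the derivative of $\hat x^\gamma$ in the direction $g$.
It is a hidden vector with $\dot\zeta=-A\zeta+P'(f_g+L_gx^\circ)$ and $\zeta_0=0$, so $|\zeta|\le K|g|$.
On the other hand, $\dot z=-Az+P'(Ba+f_g+L_gP\bar x+r)$.
Subtracting and using \eqref{e:close},
\begin{equation}\label{e:zeta}
\|z-\zeta\|_2\le K(E+b/\mu).
\end{equation}
Since $\Psi g=P(f_g+L_g\hat x+\nabla G(\hat x)\zeta)$, the observed part of the definition of $r$ reads
\[
\Psi g=\dot a+Aa-PBa-Pr+\omega,\qquad \|\omega\|_2\le K(E+b/\mu).
\]

Multiply by $\chi\Psi g$, where $\chi_t:=\min\{1,\mu(T-t)\}$, and integrate the term with $\dot a$ by parts.
We have $|\Psi|+|\dot\Psi|\le K$, $\|\dot\chi\|_2=\mu^{1/2}$, and $|g|\le b$.
Together with \eqref{e:excite}, this gives
\[
(\iota-K/\mu)b^2\le\int\chi|\Psi g|^2dt\le Kb(\mu^{1/2}E+b/\mu).
\]
So $b\le K\mu^{1/2}E$ for large $\mu$.
By \eqref{e:zeta}, it follows that $\|e-\zeta\|_2\le KE$ and $\|e\|_2\le K\mu^{1/2}E$.

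By \eqref{e:qzz}, $|Q(e,e)|\le K|a||e|$.
By (L2), $L_g\zeta=0$.
Hence \eqref{e:close} gives
\[
\Big|\int\bar p\cdot\big(Q(e,e)+L_ge\big)dt\Big|\le\frac K\mu\big(\|a\|_2\|e\|_2+b\|e-\zeta\|_2\big)\le K\mu^{-1/2}E^2 .
\]
For large $\mu$, we conclude from \eqref{e:hess} that $\nabla^2j(g,g)\ge E^2/2\ge T|g|^2/(K\mu)$.

Finally, fix $\mu$.
By \eqref{e:step} and the formula $\nabla_\gamma\Phi=-\int(\partial_\gamma F)^Tp\,dt$, the constant $K_1$ of Proposition~\ref{p:reduce} is independent of $T$ and $y$.
Propositions~\ref{p:reduce} and~\ref{p:global} finish the proof. \qed

\subsection{Lorenz 63 with 2D observations}

The model is
\[
F^\gamma(x)=\big(10(x^1-x^0),\ x^0(\gamma-x^2)-x^1,\ x^0x^1-\tfrac83x^2\big),\qquad Hx=(x^1,x^2),
\]
where superscripts label coordinates.
Take $A=\operatorname{diag}(10,1,\frac83)$.
Then $P'G^\gamma=(10x^1,0,0)$, so (L1) and (L2) hold.
Condition \eqref{e:excite} says that the mean square of $\hat x^0$ is at least $\iota$, where $\hat x^0$ is a low-pass filter of the first data component.

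The loss is not convex, nor are all its sublevel sets, for any $\mu$.
Indeed, it is $O(\lambda^2)$ on the constant paths $(\lambda,0,0)$ and $(0,0,\lambda)$, but of order $\lambda^4$ at their midpoint.
Moreover, uniqueness can fail when the model error is penalized more strongly.

\begin{proposition}[a threshold is necessary]\label{p:two}
Let $\gamma=28$ be known, $y\equiv(0,27)$, and $0<\mu\le6$.
For all large $T$, the loss has at least two global minimizers.
\end{proposition}

\begin{proof}
A minimizer exists, since sublevel sets are bounded and $\Phi$ is weakly lower semicontinuous in $H^1$.
The loss is invariant under $(x^0,x^1,x^2)\mapsto(-x^0,-x^1,x^2)$.
So it suffices to show that no path $(0,0,w)$ is a minimizer.
With $b=8/3$, such a path has
\[
2\Phi=3(w_0-27)^2+\int\mu(w-27)^2+\frac{(\dot w+bw)^2}{\mu+b}\,dt\ge\frac{729\,b^2}{\mu(\mu+b)+b^2}\,\mu T-K\ge87\mu T-K .
\]
Here we integrated the term $2bw\dot w$, absorbed its value at $t=0$ into the background term, and minimized pointwise in $w$.
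The equilibrium $(\sqrt{72},\sqrt{72},27)$ has $2\Phi=72\mu T+432$, which is smaller for large $T$.
\end{proof}

\subsection{Lorenz 96 with hidden sites}

The model is
\[
F^\gamma(x)^i=(x^{i+1}-x^{i-2})x^{i-1}-x^i+\gamma,\qquad i\in\mathbb Z/M\mathbb Z,\quad M\ge4 .
\]
Take $A=I$ and $L^\gamma=0$, so (L2) holds.
Condition (L1) holds when any two hidden sites are at cyclic distance at least three.
If the sites $i-2,\dots,i+1$ are all observed, then the $i$-th component of $\Psi$ equals $1$, so every signal is $1$-exciting.
An example is $M=10$ with $x^4$ and $x^9$ hidden.

\section{Application to the Navier--Stokes equations}\label{s:ns}

\subsection{Problem description}

States are real divergence-free fields with zero mean, whose Fourier support lies in a fixed symmetric set of wave vectors.
We use the $L^2$ product for the normalized volume, and let $\mathbb P$ be the orthogonal projection onto the state space.
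Then \eqref{e:model} holds with
\[
A=-\nu\Delta,\qquad L^\gamma=0,\qquad Q(v,w)=-\tfrac12\mathbb P(v\cdot\nabla w+w\cdot\nabla v).
\]
Integration by parts gives
\begin{equation}\label{e:transpose}
\nabla Q(v)^Tq=\mathbb P\big(v\cdot\nabla q+(\nabla q)^Tv\big).
\end{equation}

Observing the modes $|k|\le1/h$ clearly satisfies \eqref{e:res}.
For local averages, let $h=2\pi/n$, and average the velocity around each point of the grid $h\mathbb Z^d$ against the tensor hat function of half-width $h$.
Let $Hx$ be the list of these averages, multiplied by $n^{-d/2}$.
Put
\[
\varphi_k:=\prod_{i=1}^d\Big(\frac{\sin(hk_i/2)}{hk_i/2}\Big)^2 .
\]
The $(k,l)$ block of $H^TH$ is $\varphi_k\varphi_l$ times a projection if $k\equiv l\pmod n$, and zero otherwise; on the diagonal it is $\varphi_l^2I$.
Since $\sum_{k\equiv l}\varphi_k=1$,
\[
\sum_k\|\Omega_{kl}\|\le1-\varphi_l^2+\varphi_l(1-\varphi_l)\le3(1-\varphi_l)\le h^2|l|^2/4 .
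\]

In both examples $\|H^THx\|_1\le\|x\|_1$.
So if the true flow stays bounded in $H^4$ for all times, its contribution to $U$ is bounded independently of $T$, $h$, and $N$.
We make no claim about the existence of such flows in three dimensions.

\subsection{Proof of Theorem~\ref{t:ns} for Galerkin truncations}

Take $c_*:=\eps/200$, $\rho:=\eps\nu N$, $s:=\mu$, and
\[
\|v\|:=\sum_k\big(1+|k|^2/N^2\big)\sup_t|v_t^k|,\qquad\text{so that}\qquad\|S^{-1}v\|=\mu^{-1}\|v\|_1 .
\]

\subsubsection{The critical path}
Since $x^\circ=0$, the left side of (C1) is at most $U\le\rho/200$.
We have $\nabla G(0)=0$, and \eqref{e:res} gives
\[
\|S^{-1}(R-\mu H^TH)v\|=\|\Omega v\|_1\le h^2N^2\|v\|\le\eps\|v\| .
\]
This is (C2).
Since $2|k|\le N(1+|k|^2/N^2)$, both $\|\nabla Q(v)w\|_1$ and $\|\nabla Q(v)^Tw\|_1$ are at most $N\|v\|\|w\|$.
This is (C3), because $N/\mu=\eps/\rho$.

\subsubsection{The uniqueness criterion}
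Lemma~\ref{l:contract} gives $|\bar x|_1\le\rho$ and $|\bar p|_1\le2\rho$.
From $\dot{\bar x}=S\cD\bar x-A\bar x$ we get $|\dot{\bar x}|_1\le\mu\rho$.
From the adjoint equation in \eqref{e:EL} we get
\[
|\dot{\bar p}|_1\le\mu\big(2\rho+2\eps\rho+(1+\eps)\rho+U\big)\le4\mu\rho .
\]

We have $|e|\le\mu^{-1/2}|e|_S$ and $|\nabla e|\le\nu^{-1/2}|e|_S$, and $|v|_1$ bounds the maximum of the field $v$.
So \eqref{e:transpose} and the definition of $Q$ give
\[
\|\nabla Q(v)\|_S\le\frac{2|v|_1}{\nu N},\qquad |v\cdot Q(e,e)|\le\frac{|v|_1}{\nu N}|e|_S^2 .
\]
Because $\Omega$ is symmetric, \eqref{e:res} and Schur's test give
\[
\mu|e\cdot\Omega e|\le\mu h^2|\nabla e|^2\le\eps|e|_S^2 .
\]
Therefore
\[
\|B\|_S\le2\eps,\qquad \|W\|_S\le5\eps,\qquad \|\dot B\|_S\le2\eps\mu,\qquad \|\dot W\|_S\le8\eps\mu .
\]
Since $\delta=10\eps$, this proves \eqref{e:cert}.

\subsubsection{Convexity of the reduced loss}
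Use the notation of \eqref{e:hess}, so that $\dot e+Ae=Be+f_g+r$ and $|f_g|=|g|$.
Set
\[
E^2:=3|e_0|^2+\int\mu|e|^2+|r|^2_{S^{-1}}\,dt,\qquad X^2:=\int|e|_S^2dt,\qquad b^2:=T|g|^2/\mu .
\]
Then $\nabla^2j(g,g)=E^2+\int e\cdot We\,dt\ge E^2-\delta X^2$.
Testing the equation for $e$ against $e$ gives
\begin{equation}\label{e:X}
X^2\le E^2+XE+bE+\delta X^2 .
\end{equation}

Next test it against $\chi f_g$, with $\chi_t=\min\{1,\mu(T-t)\}$ as before.
Since $\mu T\ge1$, we have $\int\chi|f_g|^2dt\ge\mu b^2/2$ and $|g|\le\mu b$.
Since $f_g$ is supported on $|k|\le N$, we have $|Af_g|\le\mu|g|$ and $\int|f_g|_S^2dt\le2\mu^2b^2$.
So the terms with $\dot e$, $Ae$, $r$, and $Be$ are at most $2\mu bE$, $\mu bE$, $\sqrt2\mu bE$, and $\sqrt2\mu b\delta X$.
Hence $b\le9E+3\delta X$.

Inserting this into \eqref{e:X} gives $X\le4E$, and then $b\le10E$.
Thus
\[
\nabla^2j(g,g)\ge E^2/2\ge T|g|^2/(200\mu).
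\]
Only the modes $|k|\le N$ depend on $\gamma$, so $|f_g|_1\le K|g|$ with $K$ depending only on $N$.
Also, the diameter of $\Gamma$ is at most $2\mu U$.
So all constants in Proposition~\ref{p:reduce} depend only on $\nu$ and $N$.
Propositions~\ref{p:reduce} and~\ref{p:global} finish the proof. \qed

\subsection{The untruncated equations}\label{s:full}

The class of paths in Theorem~\ref{t:ns} is the Banach space $\{\|x\|_*<\infty\}$, with Lipschitz Fourier coefficients.
By (C2) and (C3), the loss and the gradient step are bounded polynomial maps on it.
The operator $\cK$ is defined mode by mode, and none of the estimates above depends on the truncation.
It remains to justify the identities in Section~\ref{s:virial}.

Let $x$ be any critical path in this class.
Then $\|p(x)\|<\infty$ by (C3).
Testing \eqref{e:dphi} with single modes gives \eqref{e:EL} mode by mode, and this shows that $\|\dot p\|_1<\infty$.
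Hence the difference of two critical paths satisfies
\[
\|e\|+\|q\|+\|\dot e\|_1+\|\dot q\|_1<\infty .
\]
Each term of $V$ is a series of products of Fourier coefficients.
These series and their termwise time derivatives converge absolutely and uniformly in $t$.
Indeed, in the terms with $A$ the factor $|k|^2$ is absorbed by the undifferentiated coefficient.
In the trilinear terms, the one wavenumber factor is bounded by the sum of the other two wavenumbers, so it can also be moved to an undifferentiated coefficient.
The terms with $\Omega$ are controlled by \eqref{e:res} and the symmetry of $\Omega$.

So Lemma~\ref{l:virial} holds, and the same bounds justify the energy identities in Lemma~\ref{l:growth} and \eqref{e:X}.
Theorem~\ref{t:cert} and Proposition~\ref{p:reduce} use no compactness, and they give (a)--(c). \qed

\begin{thebibliography}{99}\footnotesize

\bibitem{ABH26} M.~J. Ahmad, A.~Biswas, and K.~Hoffman. A data-assimilation-augmented optimization framework for parameter estimation in dynamical systems. arXiv:2606.29291, 2026.

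\bibitem{AOT14} A.~Azouani, E.~Olson, and E.~S. Titi. Continuous data assimilation using general interpolant observables. \emph{J. Nonlinear Sci.}, 24, 2014.

\bibitem{Ber76} D.~P. Bertsekas. On the Goldstein--Levitin--Polyak gradient projection method. \emph{IEEE Trans. Automat. Control}, 21, 1976.

\bibitem{BS23} T.~Breiten and J.~Schr\"oder. Local well-posedness of the Mortensen observer. arXiv:2305.09382, 2023.

\bibitem{Bro17} J.~Br\"ocker. Existence and uniqueness for four-dimensional variational data assimilation in discrete time. \emph{SIAM J. Appl. Dyn. Syst.}, 16, 2017.

\bibitem{Bro18} J.~Br\"ocker. Existence and uniqueness for variational data assimilation in continuous time. arXiv:1805.09269, 2018.

\bibitem{Cox12} G.~Cox. Large-time uniqueness in a data assimilation problem for Burgers' equation. arXiv:1207.4782, 2012.

\bibitem{Cox15} G.~Cox. (Non)uniqueness of critical points in variational data assimilation. \emph{Physica D}, 300, 2015.

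\bibitem{Der64} G.~H. Derrick. Comments on nonlinear wave equations as models for elementary particles. \emph{J. Math. Phys.}, 5, 1964.

\bibitem{FLK05} M.~Fisher, M.~Leutbecher, and G.~A. Kelly. On the equivalence between Kalman smoothing and weak-constraint four-dimensional variational data assimilation. \emph{Q. J. R. Meteorol. Soc.}, 131, 2005.

\bibitem{HOT11} K.~Hayden, E.~Olson, and E.~S. Titi. Discrete data assimilation in the Lorenz and 2D Navier--Stokes equations. \emph{Physica D}, 240, 2011.

\bibitem{LSSS16} K.~J.~H. Law, D.~Sanz-Alonso, A.~Shukla, and A.~M. Stuart. Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators. \emph{Physica D}, 325, 2016.

\bibitem{LL11} Z.~Lei and F.~Lin. Global mild solutions of Navier--Stokes equations. \emph{Comm. Pure Appl. Math.}, 64, 2011.

\bibitem{LM21} J.~Lemoine and A.~M\"unch. A fully space-time least-squares method for the unsteady Navier--Stokes system. \emph{J. Math. Fluid Mech.}, 23, 2021.

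\bibitem{NW26} J.~Newey and J.~P. Whitehead. Asymptotic approximation of sensitivities in finite dimensional continuous data assimilation with application to parameter estimation. arXiv:2610.02686, 2026.

\bibitem{Ni25} A.~Ni. Adjoint path-kernel method for backpropagation and data assimilation in unstable diffusions. arXiv:2507.21497, 2025.

\bibitem{Ni26} A.~Ni. Full-window branch discovery and loss-selected EnKF continuation for data assimilation. arXiv:2609.10949, 2026.

\bibitem{PJCB19} D.~Paulin, A.~Jasra, D.~Crisan, and A.~Beskos. Optimization based methods for partially observed chaotic systems. \emph{Found. Comput. Math.}, 19, 2019.

\bibitem{PVT96} C.~Pires, R.~Vautard, and O.~Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. \emph{Tellus A}, 48, 1996.

\bibitem{Poh65} S.~I. Pohozaev. On the eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. \emph{Dokl. Akad. Nauk SSSR}, 165, 1965.

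\bibitem{Tre06} Y.~Tr\'emolet. Accounting for an imperfect model in 4D-Var. \emph{Q. J. R. Meteorol. Soc.}, 132, 2006.

\bibitem{Ye15} J.~Ye, D.~Rey, N.~Kadakia, M.~Eldridge, U.~I. Morone, P.~Rozdeba, H.~D.~I. Abarbanel, and J.~C. Quinn. Systematic variational method for statistical nonlinear state and parameter estimation. \emph{Phys. Rev. E}, 92, 2015.

\end{thebibliography}

\end{document}
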